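# A short convergence proof for a corrected right-hand-side restriction algorithm for generalized semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Mitsos and Tsoukalas (J Glob Optim 61(1):1–17, 2015) for generalized semi-infinite programs is revisited. As Harwood has shown, it is false for the algorithm as printed. Herein a threshold $\eta\ge0$ is inserted into one step, with $\eta=0$ giving the printed algorithm. For every $\eta>0$ the full conclusion is proved under the original assumptions: compactness, continuity, exactness of the standard relaxation and, for feasible problems, a nearly optimal Slater point. The subproblems are unchanged and are taken to be solved exactly. Convergence of both bounds follows from one two-sentence compactness argument. The proof also covers the repair suggested by Harwood and, if its parameter $\alpha$ is small enough for the given problem and tolerance, the variant that Mitsos and Tsoukalas implemented.

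**Keywords** GSIP · Discretization · Slater point · Nonconvex · Global optimization

## 1 Introduction

Design under uncertainty often requires a constraint to hold for infinitely many parameter values. The result is a semi-infinite program (SIP), or a generalized one (GSIP) if the parameter set depends on the design; see [1, 2] for surveys. Blankenship and Falk [3] obtain lower bounds for SIPs by repeatedly adding a most violated constraint to a finite relaxation. Mitsos [4] also obtains feasible points, by tightening the right-hand side of the discretized constraints. Mitsos and Tsoukalas [5] carry both procedures over to GSIPs. Their Theorem 1 asserts that finitely many iterations yield either a proof of infeasibility or a feasible point with a certificate of approximate optimality.

That statement cannot be proved as printed. Harwood [6] gives problems that satisfy all its assumptions and on which the lower bound converges to the wrong value. He suggests changing the lower-level subproblem to that of the SIP relaxation, and points to [7] for such an approach. The simplest complete argument known to me for a repaired theorem combines this change with [8, Lemma 2] for the lower bound and the second half of the proof in [5] for the upper bound. It takes two separate uniform-continuity arguments, continuity of an optimal value function, and a positive lower bound on the restriction parameters.

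The aim herein is a shorter proof that uses none of these. One lemma shows that only finitely many iterates can be cut off by a fixed margin, and it is applied once to each bound. The assumptions (Assumptions 1–3 below), parameter ranges, subproblems and conclusion of [5] are all kept. As in the proof there, subproblems are solved exactly. The only departure is a safeguard, with an arbitrarily small positive threshold, in the step that selects discretization points. In particular, the change of subproblem suggested in [6] is not necessary, although the proof applies to it as well.

Several ingredients are borrowed. The limit argument in the lemma goes back to [3] and appears in [6, Sect. 2.1]. That a fixed restriction allows only finitely many rejected candidates is the idea of [4, 5]. As I recall it, later versions of the method [7, 9] also reduce $\alpha$ when no Slater point is found, and no priority is claimed for that device.

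Section 2 contains the algorithm and the complete proof. Section 3 treats other implementations, and Sect. 4 shows that both parts of the safeguard are needed. Section 5 concludes.

## 2 Algorithm

### 2.1 Definitions and assumptions

Write $f,g$ for the functions $f^U,g^U$ of [5], and let $h=\max_j g_j^L$ be the maximum of the finitely many lower-level constraint functions. The problem is

$$
f^*=\inf_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y:\ h(x,y)\le0. \tag{GSIP}
$$

Infima over the empty set are $+\infty$ and suprema are $-\infty$. A point $x\in X$ is feasible exactly when the lower-level value

$$
v(x)=\max\{g(x,y): y\in Y,\ h(x,y)\le 0\} \tag{LLP}
$$

is at most zero. With

$$
\varphi(x,y)=\min\{g(x,y),\,-h(x,y)\},
$$

the standard SIP relaxation [10] reads

$$
f^c=\min_{x\in X}f(x)\quad\text{s.t.}\quad\varphi(x,y)\le0\quad\forall y\in Y. \tag{REL}
$$

The three assumptions are those of [5], where $\varepsilon^f>0$ is the optimality tolerance.

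**Assumption 1** The sets $X\subset\mathbb R^{n_x}$ and $Y\subset\mathbb R^{n_y}$ are compact, and $f$, $g$ and all $g^L_j$ are continuous.

**Assumption 2** $f^c=f^*$.

**Assumption 3** If (GSIP) is feasible, there are $x^S\in X$ and $\varepsilon^S>0$ with $f(x^S)\le f^*+\varepsilon^f$ and

$$
\big[\,g(x^S,y)\le-\varepsilon^S\ \vee\ h(x^S,y)>\varepsilon^S\,\big]\quad\forall y\in Y.
$$

Under Assumption 1, each subproblem below has an optimal solution whenever it is feasible. To solve it means to return any global solution.

### 2.2 Lower bound

For $Y^{LBD}\subset Y$, a relaxation of (REL), and hence of (GSIP), is

$$
\min_{x\in X}f(x)\quad\text{s.t.}\quad\varphi(x,y)\le0\quad\forall y\in Y^{LBD}. \tag{LBD}
$$

A new point $y$ cuts off a minimizer $\bar x$ only if $g(\bar x,y)>0$ and $h(\bar x,y)<0$. When $v(\bar x)>0$, such a point is sought through (LLP) or, for some $\alpha\in(0,1)$, through

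$$
\min_{y\in Y}h(\bar x,y)\quad\text{s.t.}\quad g(\bar x,y)\ge\alpha\,v(\bar x). \tag{AUX}
$$

### 2.3 Upper bound

For $Y^{UBD}\subset Y$ and restriction parameters $\varepsilon^U,\varepsilon^L_j>0$, candidate points come from

$$
\min_{x\in X}f(x)\quad\text{s.t.}\quad\big[\,g(x,y)\le-\varepsilon^U\ \vee\ \exists j:\ g_j^L(x,y)\ge\varepsilon_j^L\,\big]\quad\forall y\in Y^{UBD}. \tag{UBD}
$$

A *reduction* divides $\varepsilon^U$ by a fixed $r_U>1$ and each $\varepsilon^L_j$ by a fixed $r_j>1$.

### 2.4 Main algorithm

**Algorithm 1** Fix $\eta\ge0$ and start with $f^{LBD}=-\infty$, $f^{UBD}=+\infty$. While $f^{UBD}-f^{LBD}>\varepsilon^f$, repeat the following steps.

1. Solve (LBD). If it is infeasible, report infeasibility and stop. Otherwise let $\bar x$ be the solution and set $f^{LBD}=f(\bar x)$.
2. Solve (LLP) at $\bar x$. If $v(\bar x)\le0$, set $x^*=\bar x$ and $f^{UBD}=f(\bar x)$, and stop. Otherwise let $\bar y$ be the solution.
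3. Unless $h(\bar x,\bar y)<-\eta\alpha$, replace $\bar y$ by a solution of (AUX). Add $\bar y$ to $Y^{LBD}$. If the added point has $h(\bar x,\bar y)>-\eta\alpha$, halve $\alpha$.
4. Solve (UBD). If it is infeasible, perform a reduction. Otherwise solve (LLP) at its solution $\tilde x$.
   - If $v(\tilde x)<0$, *accept* $\tilde x$: perform a reduction and, if $f(\tilde x)\le f^{UBD}$, set $x^*=\tilde x$ and $f^{UBD}=f(\tilde x)$.
   - If $v(\tilde x)\ge0$, add the solution $\tilde y$ of (LLP) to $Y^{UBD}$.

The solution of (LLP) is feasible in (AUX), so the point added in Step 3 always satisfies

$$
g(\bar x,\bar y)\ge\alpha\,v(\bar x),\qquad h(\bar x,\bar y)\le0. \tag{1}
$$

Thus for $\eta=0$ no halving occurs, and the method is exactly Algorithm 1 of [5].

**Theorem 1** *Let $\varepsilon^f>0$ and let Assumptions 1–3 hold. Run Algorithm 1 with any $\eta>0$, any $r_U,r_j>1$, and any initial $Y^{LBD},Y^{UBD}\subset Y$, $\varepsilon^U,\varepsilon_j^L>0$ and $\alpha\in(0,1)$. After finitely many iterations, it has either stopped with a proof of infeasibility, or obtained a bound $f^{LBD}\le f^*$ and a feasible point $x^*$ with*

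$$
f(x^*)\le f^*+\varepsilon^f,\qquad f^{UBD}=f(x^*)\le f^{LBD}+2\varepsilon^f. \tag{2}
$$

*If (GSIP) is feasible and $x^S$ can be chosen with $f(x^S)<f^*+\varepsilon^f$, the algorithm moreover stops, with $f^{UBD}-f^{LBD}\le\varepsilon^f$.*

The first assertion is the conclusion of [5, Theorem 1]. The second applies, in particular, whenever Assumption 3 holds for every positive tolerance; see also Appendix A. Both bounds are handled by the following lemma.

**Lemma 1** *Let Assumption 1 hold and let $a<b$. No infinite sequence $(x^k,y^k)$ in $X\times Y$ satisfies*

$$
\varphi(x^k,y^k)\ge b\quad\text{and}\quad\varphi(x^l,y^k)\le a\qquad\text{for all }k<l.
$$

*Proof* The inequalities pass to subsequences, so we may assume that $(x^k,y^k)$ converges. Then $\varphi(x^k,y^k)$ and $\varphi(x^{k+1},y^k)$ have the same limit, which gives $b\le a$. □

*Proof of Theorem 1* By construction $f^{LBD}$ never decreases, $f^{UBD}$ never increases, $x^*$ is feasible once defined, and $f^{LBD}\le f^*\le f^{UBD}$. A run that stops therefore either proves infeasibility or returns a feasible point with a gap of at most $\varepsilon^f$, which implies (2). It remains to consider an infinite run.

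*Lower bound: every real $t<f^*$ is eventually exceeded by $f^{LBD}$.* Let $(x^k,y^k)$ be the pair $(\bar x,\bar y)$ after Step 3 of iteration $k$, and suppose that $f(x^k)\le t$ for all $k$. By Assumption 2, the compact set $\{x\in X:f(x)\le t\}$ contains no feasible point of (REL). It is thus covered by the nested, relatively open sets $\{x\in X:\exists z\in Y,\ \varphi(x,z)>\delta\}$, $\delta>0$, and hence by one of them. For this $\delta$ there are $z^k\in Y$ with

$$
g(x^k,z^k)>\delta,\qquad h(x^k,z^k)<-\delta,\qquad\text{and so}\quad v(x^k)>\delta. \tag{3}
$$

Let $M>0$ be an upper bound on both $g$ and $\eta$. Once $\alpha\le\delta/M$, the point $z^k$ is feasible in (AUX) with value below $-\eta\alpha$, so no halving occurs. Hence $\alpha$ is eventually constant. From then on $h(x^k,y^k)\le-\eta\alpha$, and (1) and (3) give

$$
\varphi(x^k,y^k)\ge\alpha\min\{\delta,\eta\}>0. \tag{4}
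$$

But (LBD) enforces $\varphi(x^l,y^k)\le0$ for $l>k$, contradicting Lemma 1.

Taking $t=\max_X f$ shows that $f^*=+\infty$ is impossible. So (GSIP) is feasible and $x^S$ exists.

*Upper bound: eventually $f^{UBD}\le f(x^S)$.* Suppose that the reductions cease, and let $\varepsilon>0$ be the smallest of the final restriction parameters. Every later iteration then adds a point in Step 4, with $\varphi(\tilde x^k,\tilde y^k)\ge0$, while (UBD) enforces $\varphi(\tilde x^l,\tilde y^k)\le-\varepsilon$ for $l>k$. This contradicts Lemma 1.

Some reduction therefore occurs when all restriction parameters are already at most $\varepsilon^S$. At that moment $x^S$ is feasible in (UBD), so the reduction comes from accepting a point with $f(\tilde x)\le f(x^S)$.

*Combination.* The two claims with $t=f(x^S)-2\varepsilon^f$ give (2). If $f(x^S)<f^*+\varepsilon^f$, we may take $t=f(x^S)-\varepsilon^f$ instead. The gap then falls below $\varepsilon^f$, so the run cannot be infinite. □

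## 3 Implementation variants

Step 3 entered the proof only through the margin (4), so other versions of it are easily treated. Variant (a) below is the repair suggested in [6]. Variant (b) is the one implemented in [5, Sect. 3], and (c) is the printed algorithm.

**Proposition 1** *Under Assumptions 1–3, with the remaining parameters as in Theorem 1, the conclusions of that theorem also hold in each of the following cases.*

*(a) Step 3 adds a maximizer of $\varphi(\bar x,\cdot)$ over $Y$.*

*(b) Step 3 always adds a solution of (AUX), with a fixed $\alpha\in(0,1)$ not exceeding a positive constant that depends only on the problem and $\varepsilon^f$.*

*(c) $\eta=0$, and the run is finite or $h(x^k,y^k)$ does not tend to zero.*

*Proof* Given (3), it suffices to bound $\varphi(x^k,y^k)$ from below by a positive constant for infinitely many $k$.

(a) Here $\varphi(x^k,y^k)\ge\varphi(x^k,z^k)>\delta$.

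(b) The proof needs only one level $t$: either $\max_Xf$, if the problem is infeasible, or the level chosen in the combination step. This level, and with it $\delta$, depends only on the problem and $\varepsilon^f$. Let $M>0$ bound $g$ from above. If $\alpha\le\delta/M$, then $z^k$ is feasible in (AUX), so $\varphi(x^k,y^k)\ge\alpha\delta$.

(c) By (1), there is $\mu>0$ with $h(x^k,y^k)\le-\mu$ for infinitely many $k$. For these $k$ we have $\varphi(x^k,y^k)\ge\min\{\alpha\delta,\mu\}$. □

## 4 Examples

The safeguard has two parts: a margin in the test applied to the solution of (LLP), and the halving of $\alpha$. Neither can be omitted. In both examples $X=[-1,1]$, $f(x)=-x$, and $Y^{LBD}$ is initially empty.

*Example 1* (Harwood [6]) Let

$$
Y=[-1,1],\qquad g(x,y)=10-(x-y)^2,\qquad h(x,y)=y-2x.
$$

Since $g>0$, the feasible sets of (GSIP) and (REL) are $[-1,-\tfrac12)$ and $[-1,-\tfrac12]$. Every $x<-\tfrac12$ satisfies the Slater condition, so Assumptions 1–3 hold for all $\varepsilon^f>0$, with $f^*=\tfrac12$.

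For $\bar x>0$ the unique solution of (LLP) is $\bar y=\bar x$. It has $h(\bar x,\bar y)=-\bar x<0$ and yields the constraint $x\le\bar x/2$. With the test $h<0$, the problem (AUX) is therefore never solved, and $x^k=2^{1-k}$. Hence $f^{LBD}<0$ throughout, and (2) fails for every $\alpha$ if $\varepsilon^f\le\tfrac14$.

*Example 2* This is a smooth analogue, for any prescribed $\alpha\in(0,1)$, of the second counterexample in [6]. Let $\beta=\alpha/2$ and

$$
Y=[0,1],\qquad g(x,y)=y,\qquad h(x,y)=q(y)-x,\qquad q(y)=(1-y)(y-\beta).
$$

The function $q(y)+\beta=y(1+\beta-y)$ is positive on $(0,1]$ and vanishes at $0$. So (GSIP) and (REL) both have the feasible set $[-1,-\beta]$, and every $x<-\beta$ satisfies the Slater condition. Assumptions 1–3 hold for all $\varepsilon^f>0$, with $f^*=\beta$.

Keep $\alpha$ fixed. For $\bar x\ge0$, the unique solution of (LLP) is $y=1$. It is also the unique solution of (AUX), because $q>0$ on $[\alpha,1)$ and $q(1)=0$. Whichever subproblem is used, the only constraint ever generated is $x\le0$. Hence $f^{LBD}\le0$ throughout, and (2) fails if $\varepsilon^f<\beta/2$. In particular, the constant in Proposition 1(b) cannot be universal.

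## 5 Conclusions

The theorem of [5] is false as printed, but with exact subproblem solutions it holds under its original assumptions for every positive threshold in Step 3. Both bounds converge for the same reason: if either stalled, infinitely many iterates would be cut off by a fixed margin, which compactness forbids. Inexact subproblem solutions and the practical choice of $\eta$ are not addressed.

## Appendix A: The stopping test

The loop in [5] tests the gap against $\varepsilon^f$, whereas the theorem there promises $2\varepsilon^f$. If Assumption 3 can be met only with $f(x^S)=f^*+\varepsilon^f$, then (2) is still reached finitely, but the loop need not stop. To see this, take $\varepsilon^f=1$, $\eta\in(0,1]$, an empty initial $Y^{LBD}$, and

$$
X=\{-1\}\cup[0,1],\quad Y=[0,1],\quad f=-x,\quad g=2xy-y^2+\min\{x,0\},\quad h\equiv-1.
$$

Here $v(-1)=-1$ and $v(x)=x^2$ on $[0,1]$. Thus $f^*=f^c=0$, and Assumption 3 holds with $x^S=-1$. Only this point can be accepted in Step 4, while Steps 1–3 produce $x^k=y^k=2^{1-k}$. The gap therefore always exceeds $1$. So the strict inequality in the last sentence of Theorem 1 cannot be dropped.

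## References

1. Guerra Vázquez, F., Rückmann, J.-J., Stein, O., Still, G.: Generalized semi-infinite programming: a tutorial. J. Comput. Appl. Math. **217**(2), 394–419 (2008)
2. Djelassi, H., Mitsos, A., Stein, O.: Recent advances in nonconvex semi-infinite programming: applications and algorithms. EURO J. Comput. Optim. **9**, 100006 (2021)
3. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**(2), 261–281 (1976)
4. Mitsos, A.: Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization **60**(10–11), 1291–1308 (2011)
5. Mitsos, A., Tsoukalas, A.: Global optimization of generalized semi-infinite programs via restriction of the right hand side. J. Glob. Optim. **61**(1), 1–17 (2015)
6. Harwood, S.M.: A note on generalized semi-infinite program bounding methods. arXiv:1912.01075 (2019)
7. Djelassi, H., Glass, M., Mitsos, A.: Discretization-based algorithms for generalized semi-infinite and bilevel programs with coupling equality constraints. J. Glob. Optim. **75**(2), 341–392 (2019)
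8. Harwood, S.M., Papageorgiou, D.J., Trespalacios, F.: A note on semi-infinite program bounding methods. arXiv:1912.01763 (2019)
9. Jungen, D., Zingler, A., Djelassi, H., Mitsos, A.: libDIPS – discretization-based semi-infinite and bilevel programming solvers. Math. Program. Comput. (2026). doi:10.1007/s12532-026-00308-3
10. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in generalized semi-infinite programming. Cent. Eur. J. Oper. Res. **15**(3), 271–280 (2007)
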